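# Approximation Ability of Transformer Networks on Besov Spaces: A Short Proof by Random Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformer networks can approximate functions in mixed smooth and anisotropic Besov spaces at rates that depend only weakly on the dimension. The existing proof uses B-spline characterizations of these spaces, a network for each spline, and a tree of approximate token exchanges. We give a short proof that uses none of these. Interpolation on a randomly shifted lattice produces the required expansion directly from the definition of the Besov norm. The network then gathers the tokens by one exact average, looks up polynomial coefficients, and evaluates a single polynomial. Its depth is bounded.

We recover the anisotropic theorem in full, and the mixed smooth theorem for all parameters outside the range $\max(p,2)<r<\infty$, $q>2$. In that range we show that the stated logarithmic factor is false in high dimension, and we prove the theorem with a corrected factor.

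## 1 Introduction

Transformer networks (Vaswani et al., 2017) alternate token-wise dense layers with attention layers, and only the latter move information between tokens. A basic question is how large such a network must be to approximate a function of given smoothness.

For fully connected ReLU networks much is known. Yarotsky (2017) treated Sobolev classes. Suzuki (2019) and Suzuki & Nitanda (2021) treated mixed smooth and anisotropic Besov spaces, using B-spline characterizations such as that of Dũng (2011). Yang & Fan (2026), extending Siegel (2023), used piecewise polynomials to obtain rates in terms of width and depth. Their upper bounds require integrability exponents at least one, and their logarithmic factor does not track the fine index $q$.

For Transformer networks, Yun et al. (2020) proved universality. Our subject is the main approximation result, Theorems 1 and 2, of the anonymous paper cited as [A]. Its proof expands the target in B-splines, approximates each spline token by token, and multiplies the results through $\lceil\log_2 l\rceil$ attention layers, where $l$ is the input length. Hong et al. (2026) have since shown that Transformer networks emulate fully connected networks, although their construction uses more heads and blocks than [A] allows. Emulation followed by the theorems of Suzuki and Suzuki & Nitanda is the shortest earlier route to these rates that we know. It still contains all of the spline theory.

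In this paper we also remove that theory. The proof has three steps.

- We interpolate on dyadic cells at the points of a randomly shifted lattice. Differences of interpolants are combinations of finite differences of the target, so averaging over the shift gives the moduli of smoothness. This works for every $p>0$, without Whitney's inequality or an extension theorem.
- We keep the cells on which these differences exceed a threshold. The same estimate serves both spaces.
- We write the result as $\sum_\beta g_\beta(x)x^\beta$ with step functions $g_\beta$. Their averages along a short diagonal segment are computed exactly by ReLU units, which leaves a bounded number of multiplications.

Beyond elementary analysis, the approximation proof quotes only Paley's inequality for the one-dimensional Haar system. It is used only to improve a logarithmic factor. Remark 1 credits the ideas we borrow.

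The paper contributes the following.

1. We give one proof for both spaces, complete in Appendices A–C. The networks have bounded depth and a single nonzero attention layer, and they fit within the sizes prescribed in [A].
2. We identify a parameter range where Theorem 1 of [A] is false as stated, and we prove a corrected bound there.

## 2 Notations and Problem Settings

An input consists of $l$ tokens in $[0,1]^d$. Put $D=dl$ and $\Omega=[0,1]^D$, and let $\|\cdot\|_p$ be the $L^p(\Omega)$ quasi-norm, with the essential supremum for $p=\infty$. For $k\in\mathbb Z_{\ge0}^D$ write $|k|=\sum_ik_i$, $2^{-k}=(2^{-k_i})_i$ and $e(k)=\{i:k_i\ge1\}$. For $\alpha\in\mathbb R_{>0}^D$ write $\underline\alpha=\min_i\alpha_i$, $\bar\alpha=\max_i\alpha_i$ and $\tilde\alpha=(\sum_i1/\alpha_i)^{-1}$.

Throughout, $0<p,q,r\le\infty$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on fixed parameters such as $d,l,\alpha,p,q,r$. They never depend on the target function or on the resolution $K\ge1$.

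For $h\in\mathbb R^D$, let $\Delta_h^mf(x)=\sum_{j=0}^m(-1)^{m-j}\binom mjf(x+jh)$ when all these points lie in $\Omega$, and let it be $0$ otherwise.

### 2.1 Mixed smooth Besov space

Given orders $m_1,\dots,m_D$ and $e\subseteq\{1,\dots,D\}$, let $\Delta_{h,e}$ apply the difference of order $m_i$ and step $h_i$ in each variable $i\in e$. Put $\omega_e(f,t)=\sup_{|h_i|\le t_i}\|\Delta_{h,e}f\|_p$. In particular, $\omega_\emptyset(f,t)=\|f\|_p$.

**Definition 1.** Take $m_i=\lfloor\alpha_i\rfloor+1$. The unit ball $MU^\alpha_{p,q}$ consists of the functions with
$$\sum_e\Big\|\omega_e(f,t)\prod_{i\in e}t_i^{-\alpha_i}\Big\|_{L^q(\Omega,\;dt/\prod_{i\in e}t_i)}\le1 .$$

The moduli increase with $t$. Restricting the $e$-th term to the disjoint boxes $\{2^{-k_i}<t_i\le2^{1-k_i},\ i\in e\}$ with $e(k)=e$ therefore gives
$$\big\|\big(2^{\langle\alpha,k\rangle}\omega_{e(k)}(f,2^{-k})\big)_k\big\|_{\ell^q}\lesssim1. \tag{1}$$

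### 2.2 Anisotropic Besov space

**Definition 2.** Take every $m_i$ equal to $m=\lfloor\bar\alpha\rfloor+1$. The unit ball $AU^\alpha_{p,q}$ consists of the functions with
$$\|f\|_p+\Big\|\Big(2^n\sup_{|h_i|\le2^{-n/\alpha_i}}\|\Delta_h^mf\|_p\Big)_{n\ge0}\Big\|_{\ell^q}\le1 .$$

Taking $h$ along a coordinate axis gives
$$\|f\|_p\le1,\qquad\omega_{\{i\}}(f,t)\lesssim t_i^{\alpha_i}\quad(0<t_i\le1/2). \tag{2}$$
By (1), this also holds on $MU^\alpha_{p,q}$. Our upper bounds use the two spaces only through (1) and (2).

### 2.3 Transformer networks

We use the architecture of [A] with one head. Each token has a state $z_j\in\mathbb R^W$. A dense layer applies $z_j\mapsto z_j+M(z_j)_++b$ to every token. An attention layer applies
$$z_j\mapsto z_j+M_O\sum_{j'=1}^l\pi_{jj'}M_Vz_{j'},\qquad(\pi_{jj'})_{j'}=\operatorname{softmax}\big((\langle M_Kz_{j'},M_Qz_j\rangle)_{j'}\big).$$
A block is an attention layer followed by a stack of dense layers.

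**Definition 3.** A network in $\mathbf{TN}(L,T,E,W,1,S,B)$ appends an $E$-dimensional positional vector to each token. It then applies $T$ blocks of width $W$ with at most $L$ dense layers in total, and reads the first token. At most $S$ parameters are nonzero, including positional ones, and all have modulus at most $B$.

Two conventions are implicit in [A]: initial states are padded with zeros to dimension $W$, and a scalar output is one fixed coordinate, say the last. Zero parameters give identity layers, so the class increases with $L,T,W,S,B$.

## 3 Approximation Error Analysis

**Definition 4.** The worst case error is $R_r(\mathcal F,U)=\sup_{f\in U}\inf_{G\in\mathcal F}\|f-G\|_r$.

Put $T_*=1$ if $l\le2$ and $T_*=2$ otherwise, and set
$$\rho=\begin{cases}\min(r,2)&(r<\infty),\\1&(r=\infty),\end{cases}\qquad\eta_*=\Big(\frac1\rho-\frac1q\Big)_+ .$$

**Theorem 1 (Mixed smooth Besov spaces).** *Let $\underline\alpha>(1/p-1/r)_+$ and $c>0$. There is $C$ such that, for all integers $K\ge1$ and $N=2^KK^{D-1}$,*
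$$R_r\big(\mathbf{TN}(C,T_*,l,CN,1,CN,C2^{cK}),\,MU^\alpha_{p,q}\big)\le C\,2^{-\underline\alpha K}K^{(D-1)\eta_*}.$$

**Theorem 2 (Anisotropic Besov spaces).** *Let $\tilde\alpha>(1/p-1/r)_+$ and $c>0$. There is $C$ such that, for all integers $K\ge1$ and $N=2^K$,*
$$R_r\big(\mathbf{TN}(C,T_*,l,CN,1,CN,C2^{cK}),\,AU^\alpha_{p,q}\big)\le C\,N^{-\tilde\alpha}.$$

We now compare these with [A]. Its Theorem 2 asserts the error $O(\tilde N^{-\tilde\alpha})$ for a size parameter $\tilde N$, and there we put $K=\lfloor\log_2\tilde N\rfloor$. Its Theorem 1 asserts the error $O(2^{-\underline\alpha K}K^{(D-1)\eta})$, where
$$\eta=\begin{cases}(1/\min(r,1)-1/q)_+&(r\le p),\\(1/r-1/q)_+&(p<r<\infty),\\(1-1/q)_+&(p<r=\infty).\end{cases}$$
In both theorems, the listed hyper-parameters satisfy, for large $K$,
$$T=\lceil\log_2l\rceil,\quad E=l,\quad L\asymp K,\quad W\asymp N,\quad N\lesssim S\lesssim KN,\quad\log B\asymp K. \tag{3}$$
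For $l=1$ we read $T=1$, since $T=0$ would leave no layers.

**Corollary 1.** *The error bounds of Theorems 1 and 2 hold, up to a constant factor, with exactly the hyper-parameters listed in [A]. Hence Theorem 2 of [A] holds in full, and Theorem 1 of [A] holds outside the range*
$$\max(p,2)<r<\infty,\qquad q>2. \tag{4}$$
*In the range (4) it holds with $\eta$ replaced by $1/2-1/q$.*

The proofs are in Appendix C. Section 5 shows that a correction in the range (4) is necessary. When $1<r\le p$, $r<\infty$ and $q>1$, our exponent $\eta_*$ is strictly smaller than $\eta$.

**Remark 1 (Origin of the ideas).** Most of the devices have precedents.

- Averaging over shifted nodes is used by Runovskii (1994) for $p<1$ and by Heinrich (2009) in randomized approximation.
- Tensor products of interpolation differences go back to Smolyak (1963), and thresholding is standard (DeVore, 1998).
- Square function inequalities are the usual source of sharp logarithmic factors (Dũng et al., 2018). Käßemodel et al. (2026) also combine sparse-grid sampling with Haar estimates.
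- Lemma 4 is Yarotsky's (2017) construction in a large base, as in Lu et al. (2021). Bounded depth and shared monomials appear in Petersen & Voigtlaender (2018), and coefficient lookup in Lu et al. (2021).
- The diagonal average is a form of the Lovász (1983) extension. It takes the place of median smoothing (Lu et al., 2021; Nagler, 2026).
- Attention is used as a sum or average by Alberti et al. (2023), Jiao et al. (2025) and Hong et al. (2026).

Our contribution is to combine them into a direct proof for all $p,q,r$.

## 4 Estimation Error Analysis

From now on we treat both spaces together. Let
$$(U,s,\kappa)=(MU^\alpha_{p,q},\underline\alpha,D-1)\quad\text{or}\quad(AU^\alpha_{p,q},\tilde\alpha,0),$$
and put $N=2^KK^\kappa$ and $\varepsilon_K=2^{-sK}K^{\kappa\eta_*}$.

Suppose we observe $n$ independent pairs $(x_i,f^\circ(x_i)+\xi_i)$. The common law $P_X$ of the $x_i$ has bounded density, and $\xi_i\sim N(0,\sigma^2)$ is independent of $x_i$. Let $\hat f$ minimize the empirical squared error over a network class clipped to $[-F,F]$.

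**Theorem 3.** *Let $r=2$, $s>(1/p-1/2)_+$, $f^\circ\in U$ and $\|f^\circ\|_\infty\le F$. For a suitable $K\asymp\log n$,*
$$\mathbb E\|\hat f-f^\circ\|_{L^2(P_X)}^2\lesssim n^{-\frac{2s}{2s+1}}(\log n)^{\frac{2\kappa(\eta_*+s)+2as}{2s+1}},$$
*where $a=1$ for the classes of Theorems 1 and 2, and $a=3$ for the classes of [A].*

The proof is in Appendix D. The range (4) excludes $r=2$, so the case $a=3$ gives Theorems 3 and 4 of [A], read for the squared loss. The case $a=1$ improves their logarithmic factors.

## 5 Necessity of the Correction

**Theorem 4.** *Let $\alpha=(s,\dots,s)$, $q\ge1$ and $r\ge2$, and let the hyper-parameters satisfy (3) with $N=2^KK^{D-1}$. For every $p$ and all large $K$,*
$$R_r\big(\mathbf{TN}(L,T,E,W,1,S,B),MU^\alpha_{p,q}\big)\gtrsim2^{-sK}K^{(D-1)(1/2-1/q)-3s}.$$

The proof, in Appendix E, is a standard entropy comparison. Yang & Fan (2026) prove a similar bound for fully connected networks.

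In the range (4) we have $\eta<\eta_*=1/2-1/q$. Thus, for every such $(p,q,r)$ and every admissible $s$, Theorem 1 of [A] fails once $(D-1)(\eta_*-\eta)>3s$. An example is $p=2$, $q=\infty$, $r=4$, $s=1/2$, $d=2$, $l=4$. For the same reason, no exponent below $\eta_*$ is valid in all dimensions. We do not decide whether the original bound survives in the remaining instances of (4), such as small $D$.

The exponent $\eta$ also appears in Suzuki (2019, Theorem 1). In [A], the step that fails is in the proof of Theorem 6, where the $r$-th powers of the error bounds for different levels are added.

## 6 Conclusion

The approximation rates of Transformer networks on both Besov scales follow from random interpolation, a threshold, and the evaluation of one polynomial. Bounded depth and one averaging attention layer suffice. We have not addressed optimization or the separate token extraction theorem of [A].

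## References

[A] Anonymous. Approximation ability of Transformer networks for functions with various smoothness of Besov spaces: error analysis and token extraction. Manuscript under double-blind review.

S. Alberti, N. Dern, L. Thesing, and G. Kutyniok. Sumformer: universal approximation for efficient Transformers. arXiv:2307.02301, 2023.

I. Daubechies. Orthonormal bases of compactly supported wavelets. *Comm. Pure Appl. Math.*, 41, 1988.

R. A. DeVore. Nonlinear approximation. *Acta Numerica*, 7, 1998.

D. Dũng. B-spline quasi-interpolant representations and sampling recovery of functions with mixed smoothness. *J. Complexity*, 27, 2011.

D. Dũng, V. Temlyakov, and T. Ullrich. *Hyperbolic Cross Approximation*. Birkhäuser, 2018.

S. Heinrich. Randomized approximation of Sobolev embeddings, II. *J. Complexity*, 25, 2009.

Y. Hong, S. Ko, and C. Song. Transformers subsume MLPs: direct transfer of approximation rates. arXiv:2612.42868, 2026.

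Y. Jiao, Y. Lai, D. Sun, Y. Wang, and B. Yan. Approximation bounds for Transformer networks with application to regression. arXiv:2504.12175, 2025.

B. Käßemodel, S. Neumayer, and T. Ullrich. Sparse grids corrected by digital nets: optimal explicit sampling recovery of functions with bounded mixed derivative in $L_p$. arXiv:2612.04302, 2026.

L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 1983.

J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.*, 53, 2021.

T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

R. E. A. C. Paley. A remarkable series of orthogonal functions (I). *Proc. London Math. Soc.*, 34, 1932.

P. Petersen and F. Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. *Neural Networks*, 108, 2018.

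K. V. Runovskii. On approximation by families of linear polynomial operators in $L_p$-spaces, $0<p<1$. *Mat. Sbornik*, 185, 1994.

J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*, 48, 2020.

J. W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *J. Mach. Learn. Res.*, 24, 2023.

S. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.*, 4, 1963.

T. Suzuki. Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: optimal rate and curse of dimensionality. *ICLR*, 2019.

T. Suzuki and A. Nitanda. Deep learning is adaptive to intrinsic dimensionality of model smoothness in anisotropic Besov space. *NeurIPS*, 2021.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

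A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

Y. Yang and J. Fan. Approximation and learning of anisotropic and mixed smooth functions by deep ReLU neural networks. arXiv:2605.31152, 2026.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

C. Yun, S. Bhojanapalli, A. S. Rawat, S. J. Reddi, and S. Kumar. Are Transformers universal approximators of sequence-to-sequence functions? *ICLR*, 2020.

## A Definition and Results on Random Interpolation

Lowering $p$ enlarges $U$, and $\varepsilon_K$ does not involve $p$. In Appendices A–C we may therefore assume
$$p<\infty,\qquad0\le\delta:=1/p-1/r<s.$$
Fix a finite Borel representative of $f\in U$.

A *cell of level $k$* is a box $\prod_i[j_i2^{-k_i},(j_i+1)2^{-k_i})\subset\Omega$ with integers $j_i$. A *piece* is a function $P1_R$, where $R$ is a cell and $P$ is a polynomial of degree less than $m_i$ in each $x_i$. Let $V_k$ be the span of the pieces of level $k$. Rescaling and finite dimensionality give
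$$\sup_R|P|^p\lesssim2^{|k|}\int_R|P|^p, \tag{5}$$
and likewise for any other finite exponent.

**Definition 5.** Let $\theta$ be uniform on $[0,1)^D$. Each half-open dyadic interval of length $2^{-n}$ contains exactly $m_i$ points of the lattice $\theta_i+(2^{-n}/m_i)\mathbb Z$. Let $I^i_n$ act in the variable $x_i$ by Lagrange interpolation at these points, separately on each interval. For $e\subseteq e(k)$, put
$$I_{k,e}=\prod_{i\in e}(I^i_{k_i}-I^i_{k_i-1})\prod_{i\notin e}I^i_{k_i}.$$
This linear operator takes values in $V_k$.

**Lemma 1.** *We have $\mathbb E\|I_{k,e}f\|_p^p\lesssim\omega_e(f,2^{-k})^p$. Moreover, $\mathbb E\|I_{k,\emptyset}f-f\|_p^p\to0$ as $\min_ik_i\to\infty$.*

*Proof.* Consider one variable, with $h=2^{-n}/m$. An interval of level $n-1$ contains $2m$ points $y_0<\dots<y_{2m-1}$ of $\theta+h\mathbb Z$. They include all nodes used there by $I_n$ and $I_{n-1}$.

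Subtract from a function $\phi$ its interpolating polynomial at $y_0,\dots,y_{m-1}$. This changes neither $(I_n-I_{n-1})\phi$ nor the $m$-th differences. The new function vanishes at the first $m$ nodes. By recursion, its other $m$ values are fixed linear combinations of $\Delta_h^m\phi(y_j)$, $0\le j<m$. On this interval we therefore have
$$(I_n-I_{n-1})\phi(x)=\sum_{j<m}\mu_j(x)\,\Delta_h^m\phi(y_j),$$
with $\mu_j$ independent of $\phi$. Each Lagrange basis polynomial is at most $m^{m-1}$ in modulus on its interval, so $|\mu_j|\lesssim1$. Similarly, $I_n\phi(x)$ is a bounded combination of $m$ values of $\phi$.

Apply these formulas in every variable, with $h_i=2^{-k_i}/m_i$. They bound $|I_{k,e}f(x)|$ by a constant times the sum of $|\Delta_{h,e}f(y)|$ over the $O(1)$ lattice points $y\in\Omega$ with $|y_i-x_i|\le2^{1-k_i}$. Hence
$$\|I_{k,e}f\|_p^p\lesssim h_1\cdots h_D\sum_{y\in\Omega\cap(\theta+\prod_ih_i\mathbb Z)}|\Delta_{h,e}f(y)|^p.$$
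Each $\theta_i$ is uniform modulo $h_i$, so the expectation of the right side is $\|\Delta_{h,e}f\|_p^p$. This proves the first assertion, for any $f\in L^p$.

In particular, the maps $I_{k,\emptyset}:L^p(dx)\to L^p(d\theta\,dx)$ are uniformly bounded. The interpolants of a continuous function converge to it uniformly in $(\theta,x)$. Density gives the second assertion. ∎

**Lemma 2.** *There are a set $\Gamma\subseteq\mathbb Z_{\ge0}^D$, numbers $b_k>0$ and random functions $f_k\in V_k$, $k\in\Gamma$, with the following properties.*

1. *Each layer $\{k\in\Gamma:|k|=n\}$ has at most $(n+1)^\kappa$ elements, and the $\ell^q$ quasi-norm of $(b_k)$ on it is $O(1)$.*
2. *$\mathbb E\|f_k\|_p^p\le(2^{-s|k|}b_k)^p$.*
3. *Almost surely, $\sum_kf_k$ converges to $f$ in $L^p$ along a sequence of finite sets increasing to $\Gamma$.*

*Proof.* In the mixed case take $\Gamma=\mathbb Z_{\ge0}^D$ and $f_k=I_{k,e(k)}f$. Properties 1 and 2 follow from (1) and Lemma 1. The sum over $\{0,\dots,n\}^D$ telescopes to $I_{(n,\dots,n),\emptyset}f$.

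In the anisotropic case let $\Gamma$ be a path from $0$ that, at each step, adds one to a coordinate minimizing $\alpha_ik_i$. By induction, the numbers $\alpha_ik_i$ stay within $\bar\alpha$ of each other. Thus, for every $i$,
$$|k|=\sum_j\frac{\alpha_jk_j}{\alpha_j}\le\frac{\alpha_ik_i+\bar\alpha}{s}.$$
Put $f_0=I_{0,\emptyset}f$, and put $f_k=I_{k,\{i\}}f$ if $k$ was reached by raising coordinate $i$. By (2) and Lemma 1, we may take $b_k$ constant. The sum up to $k$ telescopes to $I_{k,\emptyset}f$, and $\min_ik_i\to\infty$ along the path.

In both cases, property 3 follows from Lemma 1 by passing to a subsequence. ∎

The next lemma is used only in the mixed case with $1<r<\infty$. Let $\Pi^i_n$ average in $x_i$ over the dyadic intervals of level $n$, with $\Pi^i_{-1}=0$. The Haar projections are $Q_n=\prod_i(\Pi^i_{n_i}-\Pi^i_{n_i-1})$ for $n\in\mathbb Z_{\ge0}^D$.

**Lemma 3.** *Let $1<r<\infty$ and $0<\gamma\le1/2$. For $|k|>K$, let $u_k\in V_k$ and $a_k=2^{\gamma(|k|-K)}\|u_k\|_r$. If $a\in\ell^\rho$, then $u=\sum_ku_k$ satisfies*
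$$\Big\|u-\sum_{|n|\le K}Q_nu\Big\|_r\lesssim\|a\|_{\ell^\rho}.$$

*Proof.* Paley's (1932) inequality states that, for $1<r<\infty$ and $\phi\in L^r[0,1]$,
$$\|\phi\|_r\le C_r\Big\|\Big(\sum_{n\ge0}|(\Pi_n-\Pi_{n-1})\phi|^2\Big)^{1/2}\Big\|_r .$$
Since $\rho\le2$, we may replace the inner $\ell^2$ norm by the $\ell^\rho$ norm. Since $\rho\le r$, we may then use the triangle inequality in $L^{r/\rho}$. Doing this in each variable in turn gives
$$\Big\|u-\sum_{|n|\le K}Q_nu\Big\|_r^\rho\lesssim\sum_{|n|>K}\|Q_nu\|_r^\rho.$$

In one variable, $\Pi_n-\Pi_{n-1}$ has norm at most $2$ on $L^r$. If $n>k$ and $\phi\in V_k$, then on each interval of level $k$,
$$|(\Pi_n-\Pi_{n-1})\phi|\le2^{1-n}\sup|\phi'|\lesssim2^{k-n}\sup|\phi|.$$
Using (5) one variable at a time, we get $\|Q_nu_k\|_r\lesssim\prod_i2^{-(n_i-k_i)_+}\|u_k\|_r$. For $|n|>K$ we also have $\|u_k\|_r\le2^{\gamma(|n|-|k|)}a_k$. Since $\gamma z-z_+\le-\gamma|z|$ for real $z$,
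$$\|Q_nu\|_r\lesssim\sum_k2^{-\gamma\sum_i|n_i-k_i|}\,a_k.$$
Convolution with a summable sequence is bounded on $\ell^\rho$, which finishes the proof. ∎

## B Sub-networks

A *circuit* is an acyclic network whose inputs are numbers in $[0,1]$ and the constant $1$. Each gate holds a linear combination of inputs and positive parts of earlier gates, and one gate is the output. The *size* is the number of wires, that is, of nonzero weights. Since $z=z_+-(-z)_+$ and $\max(z,z')=z+(z'-z)_+$, a maximum or minimum of two values costs bounded size and depth.

**Lemma 4.** *Fix a polynomial $\Phi$ on a unit cube and an integer $t\ge1$. A circuit of depth $O(1)$, size $O(2^K)$ and weights at most $2^{O(K)}$ approximates $\Phi$ uniformly within $O(2^{-tK})$.*

*Proof.* Put $\lambda=2^K$ and $\phi(x)=x(1-x)$. Let $\phi_\lambda$ be the piecewise linear interpolant of $\phi$ at the points $j/\lambda$. Let $Z$ be piecewise linear with values $0,1,0,1,\dots$ at the same points. Both are combinations of the $\lambda$ functions $(x-j/\lambda)_+$ with coefficients $O(\lambda)$.

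On $[j/\lambda,(j+1)/\lambda]$ we have $\phi-\phi_\lambda=(x-j/\lambda)((j+1)/\lambda-x)$. Thus
$$\phi=\phi_\lambda+\lambda^{-2}\phi\circ Z .$$
Iterating $t$ times and dropping the last term approximates $\phi$, and hence $x^2$, within $\lambda^{-2t}$. Products follow from $xy=2(\frac{x+y}2)^2-\frac{x^2}2-\frac{y^2}2$. If each approximate product is clipped to $[0,1]$, errors add under repeated multiplication. A bounded number of products gives all monomials of $\Phi$. ∎

**Lemma 5.** *A circuit on $\Omega$ of depth $L$, size $S$ and weights at most $B$ is computed exactly by a network in $\mathbf{TN}(L+2,T_*,l,S+O(1),1,S+O(1),\max(B,l))$.*

*Proof.* We always write into a fresh coordinate, which initially holds zero. The residual connections preserve everything already written. With $M_K=M_Q=0$, attention is uniform, so an output weight $l$ lets it write the sum of any coordinate over all tokens.

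We first collect the input in token 1. For $l=1$ there is nothing to do. For $l=2$, attention writes the sum of the two tokens, and a dense layer subtracts the token's own input.

For $l\ge3$, use one-hot positional vectors and set the first attention layer to zero. In token $j'$, two dense layers write
$$(x_{ij'}+1_{j=j'}-1)_+=1_{j=j'}\,x_{ij}\qquad(i\le d,\ j\le l).$$
The second attention layer sums these over $j'$, which gives every $x_{ij}$.

Now give each gate its own coordinate, and let one dense layer write all gates of each depth. Wires from the constant $1$ become biases. The other inputs are nonnegative, so the ReLU reads them unchanged. ∎

## C Proof of the Statements of Section 3

**Proposition 1.** *There is a sum $g$ of $O(N)$ pieces with $\|f-g\|_r\lesssim\varepsilon_K$. Their levels satisfy $|k|=O(K)$, and their monomial coefficients are at most $2^{O(K)}$ in modulus.*

*Proof.* Take the expansion of Lemma 2. Choose $0<\gamma\le1/2$ with $s-(1+\gamma)\delta\ge2\gamma$.

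**Thresholding.** Keep every piece of $f_k$ when $|k|\le K$. When $t=|k|-K>0$, keep the pieces whose supremum norm exceeds
$$\tau_k=2^{-s|k|}b_k\,2^{(1+\gamma)t/p}.$$
Let $M_k$ be the number of kept pieces, and let $u_k$ be the sum of the others. For $t>0$, (5) and $|u_k|\le\tau_k$ give
$$M_k\lesssim2^{|k|}\tau_k^{-p}\|f_k\|_p^p,\qquad\|u_k\|_r\le\tau_k^{1-p/r}\|f_k\|_p^{p/r}.$$
Take expectations, using Jensen's inequality with $\rho\le r$ and the identity $1-p/r=p\delta$. We obtain
$$\mathbb EM_k\lesssim2^{K-\gamma t},\qquad(\mathbb E\|u_k\|_r^\rho)^{1/\rho}\le2^{-sK-2\gamma t}b_k. \tag{6}$$

**Choice of the shift.** Let $A$ be the $\ell^\rho$ quasi-norm of $(2^{\gamma(|k|-K)}\|u_k\|_r)_{|k|>K}$. By (6) and Hölder's inequality on each layer,
$$\mathbb EA^\rho\lesssim2^{-sK\rho}\sum_{t\ge1}2^{-\gamma\rho t}(K+t+1)^{\kappa\rho\eta_*}\lesssim\varepsilon_K^\rho .$$
From (6) and Lemma 2 we also have, for a large constant $C_1$,
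$$\mathbb E\sum_kM_k\lesssim N,\qquad\mathbb E\sum_k\|f_k\|_p^p\lesssim1,\qquad\mathbb E\sum_{|k|>C_1K}M_k<\tfrac15.$$
By Markov's inequality, with probability at least $1/5$ all four random quantities are at most five times their means. Fix such a $\theta$ for which property 3 of Lemma 2 holds.

Then $A\lesssim\varepsilon_K$, and $O(N)$ pieces are kept, all with $|k|\le C_1K$. By (5), each has supremum norm $O(2^{|k|/p})$. Rescaling its cell to the unit cube shows that its coefficients are at most $2^{O(K)}$.

**The remainder.** Let $g^0$ be the sum of the kept pieces. Since $\|u_k\|_r\le2^{-\gamma(|k|-K)}A$, the series $u=\sum_ku_k$ converges unconditionally in $L^r$. Therefore $f=g^0+u$.

If $r\le1$ or $r=\infty$, then $\|\cdot\|_r^\rho$ is subadditive, so $\|u\|_r\le A$. If $\kappa=0$, a geometric series gives $\|u\|_r\lesssim A$. In these cases take $g=g^0$.

Otherwise $\kappa=D-1$ and $1<r<\infty$, and we take $g=g^0+\sum_{|n|\le K}Q_nu$. Lemma 3 gives $\|f-g\|_r\lesssim A$. We have added at most $\sum_{|n|\le K}2^{|n|}\lesssim N$ constant pieces, each of modulus $O(2^K\|u\|_1)\le2^{O(K)}$. ∎

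*Proof of Theorems 1 and 2.* Write the function of Proposition 1 as
$$g(x)=\sum_\beta g_\beta(x)x^\beta,\qquad0\le\beta_i<m_i.$$
Each $g_\beta$ is a combination of $O(N)$ indicators of cells. It is constant on the dyadic cubes of side $2^{-J}$ for some $J=O(K)$, and $\sum_\beta|g_\beta|\le\Lambda$ for some $\Lambda=2^{O(K)}$.

**Coefficient lookup.** Let $h=2^{-C_2K}<2^{-J}$, with $C_2$ to be chosen. Put $y(x,t)=(1-h)x+ht(1,\dots,1)$ for $0\le t<1$. This point lies in $[0,1)^D$, within $h$ of $x$ in the maximum norm. Define
$$\bar g_\beta(x)=\int_0^1g_\beta(y(x,t))\,dt,\qquad G(x)=\sum_\beta\bar g_\beta(x)x^\beta .$$
A segment meets a box $R=\prod_i[a_i,a_i')$ in an interval, so
$$\int_0^11_R(y(x,t))\,dt=\Big(\min\Big\{1,\min_i\frac{a_i'-(1-h)x_i}h\Big\}-\max\Big\{0,\max_i\frac{a_i-(1-h)x_i}h\Big\}\Big)_+ .$$
Thus all the $\bar g_\beta$ are computed exactly with depth $O(1)$, size $O(N)$ and weights at most $2^{O(K)}$.

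**Error for $r<\infty$.** We have $|G|,|g|\le\Lambda$, and $G=g$ except within $h$ of the grid hyperplanes. Hence $\|G-g\|_r\lesssim\Lambda(2^Jh)^{1/r}$.

**Error for $r=\infty$.** Put $\epsilon=\|f-g\|_\infty$. Let $P$ and $P'$ be the polynomials of $g$ on two cubes sharing a face normal to direction $i$, with $P$ on the lower side. We claim that $|P-P'|\le2^{m_i}\epsilon$ on that face.

Consider the $m_i$-th difference in direction $i$ with a small step $t$. At a point of the lower cube within distance $t$ of the face, only the first node lies in that cube. The difference annihilates $P'$, so the difference of $g$ equals $\pm(P-P')$ there. The differences of $f$ and $g$ differ by at most $2^{m_i}\epsilon$ almost everywhere.

If the claim failed, the difference of $f$ would be bounded away from zero on a set of measure proportional to $t$, for all small $t$. Its $L^p$ quasi-norm would be at least a positive multiple of $t^{1/p}$. This contradicts (2), since $\alpha_i\ge s>1/p$.

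Now let $P_y$ denote the polynomial of $g$ on the cube containing $y$. If $\|y-x\|_\infty\le h$, the closed cubes of $x$ and $y$ share a point $z$ within $h$ of $x$. We can pass from one cube to the other through at most $D$ faces containing $z$. All the polynomials are $O(\Lambda)$-Lipschitz on $\Omega$, so the claim gives $|P_y(x)-P_x(x)|\lesssim\epsilon+\Lambda h$. Since $G(x)$ is an average of such values $P_y(x)$, we get $\|G-g\|_\infty\lesssim\epsilon+\Lambda h$.

In both cases, a large $C_2$ gives $\|f-G\|_r\lesssim\varepsilon_K$.

**The network.** Put $z_\beta=(1+\bar g_\beta/\Lambda)/2\in[0,1]$. Then $G=\Lambda\Phi(x,z)$ for the fixed polynomial $\Phi(x,z)=\sum_\beta(2z_\beta-1)x^\beta$. Apply Lemma 4 with a constant $t$ such that $\Lambda2^{-tK}\le2^{-sK}$. The resulting circuit is within $O(\varepsilon_K)$ of $f$. It has depth $O(1)$, size $O(N)$ and weights at most $2^{C_3K}$ for some constant $C_3$.

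Replace each wire of weight $w$ by a path of $n=\lceil C_3/c\rceil$ wires of modulus $|w|^{1/n}$, with the sign on the last wire. The intermediate values are nonnegative, so the output is unchanged. Depth and size grow by at most the factor $n$, and all weights become at most $2^{cK}$. Lemma 5 completes the proof. ∎

*Proof of Corollary 1.* By (3), we can choose $c>0$ with $B\ge2^{cK}$ for large $K$. Apply Theorem 1 or 2 at resolution $K-K_0$, where $K_0$ is a large constant. The network has bounded depth, $T_*\le T$ blocks, width and sparsity at most $C2^{-K_0}N$, and weights at most $C2^{-cK_0}2^{cK}$. By (3), it belongs to the class of [A] for all large $K$. Its error is $O(\varepsilon_K)$.

For the finitely many remaining sizes use the zero network. Proposition 1 with $K=1$ gives $\sup_{f\in U}\|f\|_r<\infty$, so this only changes the constant. Finally, comparing the definitions shows that $\eta_*\le\eta$ outside (4), and that $\eta_*=1/2-1/q$ in (4). ∎

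## D Proof of the Statements of Section 4

Let $\mathcal N(\zeta)$ be the covering number of a class at radius $\zeta$ in the uniform norm.

**Lemma 6.** *For fixed $T$, and for $L,S\ge1$, $W,B\ge2$ and $0<\zeta<1$, the class $\mathbf{TN}(L,T,l,W,1,S,B)$ satisfies*
$$\log\mathcal N(\zeta)\lesssim S\big(L\log(WB)+\log(1/\zeta)\big).$$

*Proof.* We use maximum norms. Attention takes convex combinations of values, so every layer multiplies $\max(1,\|z\|_\infty)$ by at most $(WB)^{O(1)}$. All states are therefore bounded by some $Y=(WB)^{O(L)}$.

On such states, a dense layer is $(1+WB)$-Lipschitz in its input and $(1+WY)$-Lipschitz in its parameters. An attention layer is $(WBY)^{O(1)}$-Lipschitz in both, because its scores are polynomials of degree four and softmax is Lipschitz. There are only $T$ attention layers. Changing one layer at a time shows that the output is $(WB)^{O(L)}$-Lipschitz in the parameters, including the positional ones.

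To obtain a cover, choose at most $S$ of the $O(LW^2)$ parameter positions, and round their values to a grid of spacing $\zeta(WB)^{-O(L)}$. Counting these choices gives the bound. ∎

*Proof of Theorem 3.* We use the oracle inequality of Schmidt-Hieber (2020, Lemma 4). If $f^\circ$ and all members of a class $\mathcal F$ are bounded by $F$, the least squares estimator satisfies
$$\mathbb E\|\hat f-f^\circ\|_{L^2(P_X)}^2\lesssim\inf_{G\in\mathcal F}\|G-f^\circ\|_{L^2(P_X)}^2+\frac{1+\log\mathcal N(1/n)}n,$$
with a constant depending on $F$ and $\sigma$.

Clipping increases neither term. For $K\asymp\log n$, Lemma 6 gives $\log\mathcal N(1/n)\lesssim K^aN$. By Section 3 and the bounded density of $P_X$, the risk is at most a constant times
$$2^{-2sK}K^{2\kappa\eta_*}+2^KK^{\kappa+a}/n.$$
Choose $K$ with $2^{(2s+1)K}\asymp n(\log n)^{2\kappa\eta_*-\kappa-a}$. ∎

## E Proof of the Statements of Section 5

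*Proof of Theorem 4.* Let $m=\lfloor s\rfloor+1$. There is a compactly supported $\psi\in C^m(\mathbb R)$ such that the functions $2^{k/2}\psi(2^kx-j)$, $k,j\in\mathbb Z$, are orthonormal (Daubechies, 1988).

For large $n$, consider the products $\psi_{k,j}(x)=\prod_i\psi(2^{k_i}x_i-j_i)$ with $k\in\mathbb Z_{\ge0}^D$, $|k|=n$ and support in $\Omega$. They are orthogonal, each has squared $L^2$ norm $2^{-n}$, and their number is $M\asymp2^nn^{D-1}$. For signs $\sigma_{k,j}$, put $F_\sigma=2^{-sn}\sum\sigma_{k,j}\psi_{k,j}$.

At each level $k$ the supports have bounded overlap. Estimating each difference by either the function or its $m$-th derivative gives, for every $p$,
$$\omega_e(F_\sigma,t)\prod_{i\in e}t_i^{-s}\lesssim\sum_{|k|=n}\prod_{i\in e}\chi(2^{k_i}t_i)\prod_{i\notin e}2^{-sk_i},\qquad\chi(v)=\min(v^{-s},v^{m-s}).$$
The right side is $O(1)$, since even the sum over all $k$ factors into geometric series. Its integral against $dt/\prod_{i\in e}t_i$ is $O(n^{D-1})$. Its $L^q$ norm is therefore $O(n^{(D-1)/q})$. Hence $f_\sigma=c_0n^{-(D-1)/q}F_\sigma$ lies in $MU^\alpha_{p,q}$ for a small constant $c_0$.

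The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives, for $M\ge8$, at least $2^{M/8}$ sign vectors with pairwise Hamming distance at least $M/8$. For these,
$$\|f_\sigma-f_{\sigma'}\|_r\ge\|f_\sigma-f_{\sigma'}\|_2\gtrsim2^{-sn}n^{(D-1)(1/2-1/q)}. \tag{7}$$

By (3) and Lemma 6, the network class has $\log\mathcal N(2^{-K^2})\lesssim K^3N$. Take $n=K+\lceil3\log_2K\rceil+C_4$, with the constant $C_4$ so large that $2^{M/8}>\mathcal N(2^{-K^2})$.

Each $f_\sigma$ is within $R_r+2^{1-K^2}$ in $L^r$ of a center of the cover, and two of them must share a center. Their distance is at most $2R_r+2^{2-K^2}$. Comparing with (7) gives
$$R_r\gtrsim2^{-sK}K^{(D-1)(1/2-1/q)-3s}$$
for all large $K$. ∎
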